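# Collapse of Iterated Leverage Score Sampling in Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LvS-SymNMF algorithm of Hayashi, Aksoy, Ballard, and Park samples each subproblem using the leverage scores of the previous, already noisy, iterate. Its guarantees cover one subproblem at a time. We ask what this feedback does over many iterations, and find that it can destroy the factorization even though every solve is accurate. For every bounded-degree graph and every rank, drawing a sufficiently small constant fraction of the $m$ rows makes the leverage scores collapse exponentially fast onto a vanishing fraction of the vertices. At rank one we find the exact critical sample size $s_\star=\Theta(m)$ in terms of the spectrum. On an expander, the squared correlation with the optimum under $s$ samples tends to $(1-s_\star/s)_+$. A small planted cluster is found above $s_\star$ and lost forever below it. Hybrid sampling removes the transition on expanders and recovers a planted cluster of polynomial size exactly with $m^{1-\Omega(1)}$ samples per iteration.

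## 1. Introduction

We analyze what happens when leverage score sampling is repeatedly fed its own output. Symmetric Nonnegative Matrix Factorization (SymNMF) clusters a graph by approximating its weight matrix $X$ with $HH^{\mathsf T}$, where $H\in\mathbb R_+^{m\times k}$ [1]. Hayashi, Aksoy, Ballard, and Park [2] accelerate it by sampling $s$ rows in each nonnegative least squares (NLS) subproblem. They prove that a number of samples independent of $m$ makes one solve accurate.

Their experiments raise a further issue. Good performance requires *hybrid* sampling, which always keeps the rows of high leverage. Moreover, the leverage of their iterates concentrates on fewer and fewer rows. Since the sampler determines the iterate and the iterate determines the next sampler, it is natural to ask: **can the sampler itself create such concentration, and does hybrid sampling change where the iteration goes?**

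Both answers are yes. We prove:

- exponential collapse under pure sampling at a small constant sampling fraction, for every rank and every bounded-degree graph (Theorem 3.1),
- the absence of this collapse under hybrid sampling on good expanders, for every rank and every constant sampling fraction (Theorem 3.2),
- an exact critical sample size and an exact limiting correlation at rank one (Theorem 4.1),
- and a polynomial separation between the sample sizes with which the two samplers find a planted cluster (Theorem 4.2).

Section 2 describes the iteration and earlier work. Section 3 treats arbitrary rank, and Section 4 gives the sharp results at rank one.

## 2. Preliminaries

Throughout, $X\in\mathbb R_+^{m\times m}$ is symmetric, each row has between $1$ and $d$ nonzeros, and each nonzero lies in $[a,1]$. This includes the adjacency and normalized adjacency matrices of bounded-degree graphs without isolated vertices. The column sums and spectral norm of $X$ are at most $d$, and $a^2m\le\|X\|_F^2\le dm$.

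We consider sequences of such matrices with $m\to\infty$, keeping $d$, $a$, $k$, and the regularization parameter $\alpha>0$ fixed. The constants $c,C>0$ are independent of $m$ and of the iteration number, and may change between lines.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $\lVert\cdot\rVert_1$ | sum of the absolute values of all entries |
| $\le$, $\preceq$ | entrywise order, semidefinite order |
| $\ell_i$ | $i$th diagonal entry of the orthogonal projector onto $\operatorname{range}(H)$ |
| $v_{\mathcal K}$ | $v$ with its entries outside $\mathcal K$ set to zero |
| w.h.p. | with probability tending to $1$ as $m\to\infty$ |
| $o_P(1)$ | tending to $0$ in probability as $m\to\infty$ |

### 2.1. The LvS-SymNMF Iteration

With exact NLS solves, both half-steps of LvS-SymNMF apply the same random map:

$$
H_{t+1}=\arg\min_{W\ge0}\ \|S_t(H_tW^{\mathsf T}-X)\|_F^2+\alpha\|W-H_t\|_F^2 . \tag{1}
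$$

Here $S_t$ samples rows using the leverage scores $\ell_i$ of $H_t$. The *standard initialization* [1, 2] has independent entries uniform on $[0,b]$, where $b=2\sqrt{\zeta/k}$ and $\zeta$ is the mean entry of $X$. Thus $4a/k\le mb^2\le4d/k$.

Suppressing $t$, write

$$
\hat H=S^{\mathsf T}SH,\qquad \hat G=H^{\mathsf T}\hat H,\qquad Y=X\hat H+\alpha H .
$$

All three matrices are entrywise nonnegative.

**Lemma 2.1.** *The minimizer $W$ in (1) satisfies $W(\hat G+\alpha I)\ge Y$ and $W_{ij}\le Y_{ij}/(\hat G_{jj}+\alpha)$. If $Y_{il}(\hat G_{jj}+\alpha)\le\hat G_{lj}Y_{ij}$ for all $l\ne j$, then row $i$ of $W$ equals $Y_{ij}e_j^{\mathsf T}/(\hat G_{jj}+\alpha)$.*

*Proof.* Each row $w$ minimizes $\frac12w^{\mathsf T}(\hat G+\alpha I)w-y^{\mathsf T}w$ over $w\ge0$. The optimality conditions are $(\hat G+\alpha I)w\ge y$, with equality wherever $w_j>0$. Since $\hat G\ge0$, both inequalities follow. The row in the last claim satisfies these conditions. ∎

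In particular, nonzero rows stay nonzero, so all leverage scores remain positive.

### 2.2. Pure and Hybrid Sampling

Let $k'=\sum_i\ell_i\le k$ be the rank of $H$. Both samplers keep a set $\mathcal D$ of rows with weight one. *Pure sampling* takes $\mathcal D=\emptyset$. *Hybrid sampling* [3], with the threshold $1/s$ used in [2], takes $\mathcal D=\{i:\ell_i\ge k'/s\}$. Define

$$
\xi=\sum_{i\notin\mathcal D}\ell_i,\qquad \omega=\frac{\xi}{s-|\mathcal D|}.
$$

The sampler then makes $s-|\mathcal D|$ independent draws. Each selects $i\notin\mathcal D$ with probability $\ell_i/\xi$ and adds $\omega/\ell_i$ to $(S^{\mathsf T}S)_{ii}$. If $\xi=0$, there are no draws and $\omega=0$.

We measure concentration by the *spread*

$$
\delta(H)=m^{-1/2}\sum_i\sqrt{\ell_i}\ \le\ \sqrt k .
$$

Equality holds when all scores are $k/m$. Every $h\in\operatorname{range}(H)$ satisfies

$$
h_i^2\le\ell_i\|h\|^2,\qquad\text{and hence}\qquad \|h\|_1\le\delta(H)\sqrt m\,\|h\|. \tag{2}
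$$

**Lemma 2.2.** *For $h\in\operatorname{range}(H)$, the noise $z=S^{\mathsf T}Sh-h$ satisfies $\mathbb Ez=0$ and $\mathbb Ezz^{\mathsf T}\preceq\omega\|h\|^2I$. Both samplers have $\omega\le k/s$. Hybrid sampling also has*

$$
\omega\le\sqrt{km}\;\delta(H)\,s^{-3/2}. \tag{3}
$$

*Proof.* Unbiasedness is immediate. Summing the second moments of the draws and using (2) gives

$$
\mathbb Ezz^{\mathsf T}\preceq\omega\sum_{i\notin\mathcal D}\frac{h_i^2}{\ell_i}e_ie_i^{\mathsf T}\preceq\omega\|h\|^2I .
$$

For both samplers $\xi\le k'-|\mathcal D|k'/s$, so $\omega\le k'/s$. For hybrid sampling it follows that

$$
s\omega=\xi+|\mathcal D|\omega\le\sum_i\min(\ell_i,k'/s)\le\sqrt{k/s}\sum_i\sqrt{\ell_i}. \qquad∎
$$

Thus hybrid noise weakens as the scores concentrate. The noise level $\omega=k'/s$ of pure sampling does not.

### 2.3. Related Work

The closest results are the hybrid sampling bounds of [2] and their refinement by Larsen and Kolda [4]. They concern a single solve, and reduce the number of random draws by a factor of about $\xi/k$. The covariance calculation in Lemma 2.2 is that of Drineas, Kannan, and Mahoney [5]. Gittens, Aggour, and Yener [6] prove convergence rates toward approximate stationarity for regularized, sketched tensor decomposition. Such guarantees do not identify which solution is approached.

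Repeated sampling of an iterate also underlies the fast randomized iteration of Lim and Weare [7]. Weare and Webber [8] prove dimension-independent bounds for linear systems, keeping large entries and sampling the rest in proportion to their magnitudes. Hajlasz, Musco, Weare, and Webber [9] prove dimension-independent convergence of a sparsified power method. At rank one, leverage scores are *squared* magnitudes, and this is the source of our instability. Greene et al. [10] observe a failure of standard subspace iteration under repeated magnitude-based sparsification.

Our second-moment calculation at rank one follows the classical mean-square stability analysis of adaptive filters [11]. Transitions in the limiting correlation are known for streaming PCA [12], where noise comes from fresh data. Here the noise is generated by rare draws from the iterate itself, so we must also prove that typical runs realize its variance. We know of no earlier collapse theorem or sharp threshold of this kind for LvS-SymNMF.

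## 3. Collapse of the Leverage Scores at Every Rank

### 3.1. Analysis of Pure Sampling

**Theorem 3.1.** *There is $f_0=f_0(d,a,\alpha,k)>0$ with the following property. Fix $f\in(0,f_0]$ and run pure sampling with $s=\lceil fm\rceil$ from the standard initialization. Then there are $c,C>0$ such that, w.h.p.,*

$$
\delta(H_t)\le C\,2^{-t}\qquad\text{for all }t\le c\log m .
$$

The mechanism is as follows. A row with no sampled neighbor becomes small, but the regularizer keeps it nonzero. If it is eventually drawn, reweighting turns it into a spike inversely proportional to its size. These spikes lower the leverage of the remaining small rows, so the next spikes are larger still.

*Proof.* Define $V_t=H_t\Delta_t$, where $\Delta_0=I/b$ and $\Delta_{t+1}=\Delta_t\operatorname{diag}_j((\hat G_t)_{jj}+\alpha)$. Column scaling preserves leverage scores. With $\hat V_t=S_t^{\mathsf T}S_tV_t$, Lemma 2.1 gives

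$$
V_{t+1}\le X\hat V_t+\alpha V_t, \tag{4}
$$

with equality in every row where the right side has only one nonzero entry.

*Step 1: rows that lie on the coordinate axes.* By the law of large numbers, $V_0^{\mathsf T}V_0/m$ tends to the matrix with diagonal $1/3$ and off-diagonal $1/4$. Lemma 2.2 gives $\hat G_0=H_0^{\mathsf T}H_0+o_P(1)$. Hence there is $\nu\in(0,1)$, independent of $f$, such that w.h.p.

$$
(\hat G_0)_{lj}\ge\nu\big((\hat G_0)_{jj}+\alpha\big)\qquad(l\ne j).
$$

Greedily choose at least $m/(d+1)^4$ vertices at pairwise graph distance at least five. Call one a *$j$-seed* if every vertex $i$ within distance one has $(V_0)_{ij}\ge1/2$ and $(V_0)_{il}\le\nu/2$ for $l\ne j$. These events are independent across the chosen vertices and have probability bounded below. So w.h.p. there are at least $2pm$ seeds of each type, where $p>0$ is independent of $f$.

A seed is *untouched at time $t$* if no vertex within distance two was drawn before step $t$. Each drawn vertex touches at most one seed. If $t\ge1$ and $i$ is within distance one of an untouched $j$-seed, then

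$$
V_t[i,:]=\alpha^t(V_0)_{ij}\,e_j^{\mathsf T}. \tag{5}
$$

For $t=1$ this is the last claim of Lemma 2.1. Afterwards it follows from equality in (4).

*Step 2: upper bounds.* By (4) and Lemma 2.2,

$$
\mathbb E\|V_t\|_F^2\le kmK^t,\qquad K=(d+\alpha)^2+kd/f .
$$

Choose $T=c\log m$ so that $K^t\le m^{1/10}$ and $\alpha^{2t}\ge m^{-1/10}$ for $t\le T$. Markov's inequality and a union bound show that, w.h.p., $\|V_t\|_F^2\le m^{6/5}$ for all $t\le T$.

Whenever this bound holds, $\|\hat V_t\|_1-\|V_t\|_1$ has conditional mean zero and variance $O(m^{6/5})$, by Lemma 2.2 with $h=V_t\mathbf 1$. It therefore exceeds $m$ with probability $O(m^{-4/5})$. Put $L=2d+\alpha$. Induction in (4) gives, w.h.p.,

$$
\|V_t\|_1\le kmL^t,\qquad\|\hat V_t\|_1\le2kmL^t\qquad(t\le T). \tag{6}
$$

*Step 3: growth of the smallest singular value.* Write $\sigma_t=\sigma_{\min}(V_t)$. Suppose that $1\le t<T$, $\sigma_t>0$, $\|V_t\|_F^2\le m^{6/5}$, and at least $pm$ seeds of each type are untouched.

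Fix $j$ and choose one neighbor of each untouched $j$-seed. By (5), such a neighbor $i$ has

$$
\ell_i=g\,(V_t)_{ij}^2,\qquad g=\big((V_t^{\mathsf T}V_t)^{-1}\big)_{jj}\in[m^{-6/5},\sigma_t^{-2}].
$$

The number $N$ of draws landing on these neighbors is binomial, with mean at least

$$
\bar N=\frac{sgpm\alpha^{2t}}{4k}=\Omega(m^{7/10}).
$$

Thus $N\ge\bar N/2$ except with probability $O(m^{-7/10})$. Each such draw adds at least $k/(sg\alpha^t)$ to $(\hat V_t)_{ij}$.

By (5), the right side of (4) is a multiple of $e_j^{\mathsf T}$ at each of these seeds, so equality holds there. The corresponding rows of $V_{t+1}$ have total squared norm at least

$$
a^2N\Big(\frac{k}{sg\alpha^t}\Big)^2\ge\frac{a^2pkm}{8sg}\ge\frac{a^2pkm}{8s}\,\sigma_t^2 .
$$

This holds on every coordinate axis. For small enough $f_0$, it gives $\sigma_{t+1}\ge2L\sigma_t$.

*Step 4: the seeds are not exhausted.* For small $f_0$, step zero touches at most $s\le pm$ seeds. By (5), $\sigma_1\ge\alpha\sqrt{pm}/2$. Suppose inductively that $\sigma_r\ge(2L)^{r-1}\sigma_1$ for $1\le r\le t$. At time $r$ we have $\sqrt{\ell_i}\le\|V_r[i,:]\|_1/\sigma_r$, so (6) gives

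$$
\delta(H_r)\le\frac{k\sqrt m\,L^r}{\sigma_r}\le C_0\,2^{-r},\qquad C_0=\frac{4kL}{\alpha\sqrt p}. \tag{7}
$$

A row drawn at step $r$ satisfies

$$
\|\hat V_r[i,:]\|_1\,\|V_r[i,:]\|_1\ge\frac{k}{s\ell_i}\|V_r[i,:]\|_1^2\ge\frac{\sigma_r^2}{s}.
$$

The two norms on the left therefore sum to at least $2\sigma_r/\sqrt s$. By (6) and (7), at most $2C_0\sqrt{sm}\,2^{-r}$ distinct rows are drawn at step $r$.

In total, at most $s+2C_0\sqrt{sm}$ seeds have been touched. Since $C_0$ does not depend on $f$, this is at most $pm$ for small $f_0$. Step 3 now continues the induction. Its failure probabilities sum to $o(1)$, and (7) proves the theorem. ∎

**Discussion.** At the final time, $\delta(H_t)\le m^{-\gamma}$ for some $\gamma>0$. At most $m^{1-3\gamma/2}$ rows then have leverage above $m^{\gamma-1}$, and all other rows together have leverage at most $m^{-\gamma/2}$. By (2), the entire column space is asymptotically orthogonal to the indicator of every set of at least $m^{1-\gamma}$ vertices. This happens however well clustered the graph is.

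### 3.2. Analysis of Hybrid Sampling

**Theorem 3.2.** *For every $k$ and $\alpha$ there are $\lambda_0,c,T_0>0$ with the following property. Suppose that $X\mathbf 1=\mathbf 1$ and all other eigenvalues of $X$ lie in $[-\lambda_0,\lambda_0]$. Fix any $f\in(0,1]$ and $T\ge T_0$. Hybrid sampling with $s=\lceil fm\rceil$, from the standard initialization, satisfies*

$$
\liminf_{m\to\infty}\ \frac1T\sum_{t<T}\mathbb E\,\delta(H_t)\ge cf^{3/2}.
$$

Normalized adjacency matrices of nonbipartite Ramanujan graphs of large fixed degree satisfy the hypothesis [13]. On those same graphs, pure sampling with $f\le f_0$ makes this limit $O(1/T)$.

*Proof.* Let $u=\mathbf 1/\sqrt m$ and $\mu_t=H_t^{\mathsf T}u$. For column $j$ of $H_t$, denoted by $h$, set

$$
x_{tj}=\|h\|/\sqrt\alpha,\qquad q_{tj}=\|X\hat h\|/\|h\|,
$$

with $q_{tj}=0$ if $h=0$. Since $\|X\|_F^2\le m$, (2) and Lemma 2.2 give

$$
\mathbb E[q_{tj}^2\mid H_t]\le\lambda_0^2+\delta(H_t)^2+m\omega\le\lambda_0^2+2\sqrt k\,f^{-3/2}\delta(H_t).
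$$

Take $c=\lambda_0^2/\sqrt k$ and suppose the conclusion fails along a subsequence. The average of $\mathbb Eq_{tj}^2$ is then at most $3\lambda_0^2$. Hence, with probability at least $1/2$,

$$
\sum_{t<T}\sum_jq_{tj}\le4kT\lambda_0 .
$$

By Lemma 2.2, w.h.p. every column at every time $t<T$ satisfies $\hat G_{jj}=(1+o(1))\|h\|^2$ and $u^{\mathsf T}\hat h=u^{\mathsf T}h+o(\|h\|)$. Also, w.h.p., $\|\mu_0\|=1+o(1)$. We work on the intersection of these events.

Lemma 2.1 gives

$$
x_{t+1,j}\le(1+o(1))\,\frac{(1+q_{tj}/\alpha)\,x_{tj}}{1+x_{tj}^2}.
$$

So all $x_{tj}$ are bounded independently of $m$. With $\phi(x)=x^3/(1+x^2)$, the right side is at most $x_{tj}-\phi(x_{tj})+q_{tj}/(2\alpha)+o(1)$. Summation yields

$$
\sum_jx_{Tj}+\sum_{t<T}\sum_j\phi(x_{tj})\le C+2kT\lambda_0/\alpha, \tag{8}
$$

where $C$ depends only on $k$ and $\alpha$.

Next multiply $H_{t+1}(\hat G+\alpha I)\ge Y$ on the left by $u^{\mathsf T}$, and use $\|\hat G\|\le\operatorname{tr}\hat G$. With $\Lambda=\log(1+1/\alpha)$, this gives

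$$
\|\mu_{t+1}\|\ge\frac{e^{\Lambda}\|\mu_t\|}{\prod_j(1+x_{tj}^2)}-o(1).
$$

Choose $K\ge1$ so that $\log(1+x^2)\le\Lambda/(4k)+K\phi(x)$ for all $x\ge0$, and set $\lambda_0=\alpha\Lambda/(8kK)$. By (8),

$$
\log\|\mu_T\|\ge T\Lambda/2-KC-o(1).
$$

But (8) also gives $\|\mu_T\|\le\sqrt\alpha\sum_jx_{Tj}=O(T)$. This is a contradiction for large $T_0$. ∎

## 4. The Critical Sample Size at Rank One

Let $k=1$. Write $\lambda_1\ge\dots\ge\lambda_m$ for the eigenvalues of $X$, and assume that $\lambda_1-\lambda_2$ is bounded below by a positive constant. The optimal factor is $h^\star=\sqrt{\lambda_1}\,u$, where $u\ge0$ is the unit Perron vector. Its support is a connected component $\mathcal K$ with $n$ vertices. We assume $u_i\ge c_0/\sqrt n$ on $\mathcal K$ for a fixed $c_0>0$.

Let $\theta_t$ be the angle between the iterate $h_t$ and $h^\star$. Define

$$
\boxed{\;s_\star=\sum_{i=2}^m\frac{\lambda_i^2}{(\lambda_1+\alpha)^2-(\lambda_i+\alpha)^2}\;}
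$$

The denominators equal $(\lambda_1-\lambda_i)(\lambda_1+\lambda_i+2\alpha)$ and lie between two positive constants. Thus $s_\star=\Theta(m)$. We use the standard initialization unless stated otherwise.

**Theorem 4.1 (a large cluster).** *Let $n=m$ and $s=\lceil fm\rceil$, with $f\in(0,1]$ fixed.*

*(a) Under pure sampling,*

$$
\lim_{t\to\infty}\ \limsup_{m\to\infty}\ \mathbb E\,\big|\cos^2\theta_t-(1-s_\star/s)_+\big|=0 .
$$

*(b) Suppose $s\le(1-\varepsilon)s_\star$ for a fixed $\varepsilon>0$. Under pure sampling from any positive initialization, including $h^\star$, and for any $T=T(m)\to\infty$,*

$$
\frac1T\sum_{t<T}\mathbb E\cos\theta_t\to0 .
$$

*(c) Under hybrid sampling, $\liminf_m\mathbb E\cos\theta_t\ge cf^{3/2}$ for any $t=o(m)$, where $c$ is independent of $f$.*

**Theorem 4.2 (a small cluster).** *Fix $\varepsilon\in(0,1)$. There are $\gamma,C>0$ such that the following hold when $n\to\infty$ and $n\le m^\gamma$.*

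*(a) Under pure sampling with any $s\le(1-\varepsilon)s_\star$, w.h.p. $\lim_{t\to\infty}\cos\theta_t=0$.*

*(b) Under pure sampling with $s\ge(1+\varepsilon)s_\star$, we have $\cos\theta_t=1-o_P(1)$ at $t=\lceil C\log m\rceil$.*

*(c) Under hybrid sampling with $s\le m$ and $sn^{1/3}/m\to\infty$, w.h.p. $\lim_{t\to\infty}h_t=h^\star$.*

### 4.1. Growth and Decay of the Sampling Noise

At rank one both samplers satisfy $h^{\mathsf T}\hat h=\|h\|^2$, so

$$
h_{t+1}=\frac{X\hat h_t+\alpha h_t}{\|h_t\|^2+\alpha}.
$$

Put $A=X/(\lambda_1+\alpha)$, $\beta=\alpha/(\lambda_1+\alpha)$, and $B=A+\beta I$. Then $h_t$ is a positive multiple of $v_t$, where

$$
v_{t+1}=A\hat v_t+\beta v_t=Bv_t+Az_t,\qquad z_t=\hat v_t-v_t,\qquad\|v_0\|=1. \tag{9}
$$

We condition on $v_0$ throughout. Under the standard initialization, w.h.p. all its entries are at most $2/\sqrt m$, all but $o(m)$ are at least $m^{-0.55}$, and $u^{\mathsf T}v_0=\Theta(\sqrt{n/m})$. We assume these properties whenever that initialization is used.

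Lemma 2.2 and (9) give

$$
v_{t+1}\ge\beta v_t,\qquad\mathbb Ev_t=B^tv_0,\qquad\mathbb E\|v_t\|^2\le(1+m/s)^t. \tag{10}
$$

Also, $\mu_t=u^{\mathsf T}v_t$ is a martingale whose increments have conditional variance at most $\|v_t\|^2/s$. Note that $\cos\theta_t=\mu_t/\|v_t\|$.

Let $P=I-uu^{\mathsf T}$, and fix $\rho\in(0,1)$ with $\|PB\|\le\rho$. Set $K=(1-\rho^2)^{-1}$ and $\Omega=\sum_{j\ge0}PB^{2j}$. Then

$$
P\preceq\Omega\preceq KP,\qquad B\Omega B=\Omega-P,\qquad\operatorname{tr}(A\Omega A)=s_\star. \tag{11}
$$

We use the two energies $\Psi(v)=v^{\mathsf T}\Omega v$ and $\Phi(v)=\Psi(v)+(u^{\mathsf T}v)^2$. They satisfy $\|v\|^2\le\Phi(v)\le K\|v\|^2$ and

$$
\mathbb E[\Psi(v_{t+1})\mid v_t]\le\Psi(v_t)-\|Pv_t\|^2+s_\star\omega\|v_t\|^2. \tag{12}
$$

Call $v>0$ *$\eta$-full* if all but $\eta m$ of its entries are at least $m^{-3/5}\|v\|$. The first lemma shows that such vectors typically realize their noise variance.

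**Lemma 4.3.** *Apply pure sampling with $s\ge\sqrt m$ to an $\eta$-full unit vector $v$, where $0<\eta\le1$. If $0\preceq M\preceq KI$, then*

$$
z^{\mathsf T}Mz\ge(\operatorname{tr}M-4K\eta m)/s
$$

*except with probability at most $7\eta^{-2}m^{-3/10}$.*

*Proof.* Write $\hat v=\sum_{r=1}^sy_r$, where $y_r=e_i/(sv_i)$ with probability $v_i^2$. The centered vectors $\bar y_r=y_r-v/s$ are independent, with covariance $\Sigma\preceq I/s^2$. Expanding gives

$$
z^{\mathsf T}Mz\ge\sum_ry_r^{\mathsf T}My_r-\frac2s\,v^{\mathsf T}M\hat v+\sum_{r\ne r'}\bar y_r^{\mathsf T}M\bar y_{r'} .
$$

We bound the three terms separately.

- In the first sum, retain only draws with $v_i\ge m^{-3/5}$. The result has mean at least $(\operatorname{tr}M-K\eta m)/s$ and variance at most $K^2m^{11/5}/s^3$.
- The second term has expected absolute value at most $4K/s$.
- The third has mean zero and variance $2s(s-1)\operatorname{tr}(M\Sigma M\Sigma)\le2K^2m/s^2$.

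Allow each an error of $K\eta m/s$. The inequalities of Chebyshev and Markov bound the failure probabilities by $m^{1/5}/(\eta^2s)$, $4/(\eta m)$, and $2/(\eta^2m)$. ∎

**Lemma 4.4.** *Fix $\varepsilon\in(0,1)$. There are $\eta,c_1>0$ with the following property. If $\sqrt m\le s\le(1-\varepsilon)s_\star$ and $v_t$ is $\eta$-full, then pure sampling gives $\Phi(v_{t+1})\ge(1+c_1)\Phi(v_t)$ except with conditional probability $O(m^{-3/10})$.*

*Proof.* By homogeneity, take $\|v_t\|=1$. With $\Gamma=\Omega+uu^{\mathsf T}$, (11) gives

$$
\Phi(v_{t+1})=\Phi(v_t)-\|Pv_t\|^2+2v_t^{\mathsf T}B\Gamma Az_t+z_t^{\mathsf T}A\Gamma Az_t .
$$

The linear term has mean zero and variance at most $4K^2/s$. It is therefore at least $-\varepsilon/4$ except with probability $O(1/s)$.

Choose a constant $\eta$ with $4K\eta m\le\varepsilon s_\star/2$. By Lemma 4.3, outside its exceptional event the quadratic term is at least $(1-\varepsilon/2)s_\star/s\ge1+\varepsilon/2$. Hence $\Phi$ increases by at least $\varepsilon/4$, and we may take $c_1=\varepsilon/(4K)$. ∎

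**Lemma 4.5.** *Suppose $s\mu_0^2\to\infty$ and, for constants $c_2\in(0,1)$ and $D\ge1$,*

$$
\mathbb E[\Psi(v_{t+1})\mid v_t]\le(1-c_2)\Psi(v_t)+D\mu_t^2 .
$$

*Then for $t=o(s)$, with $C$ independent of $D$,*

$$
\mathbb E\|v_t\|^2\le C\big((1-c_2)^t+D\mu_0^2\big),\qquad\mathbb E(\mu_t-\mu_0)^2=o(\mu_0^2).
$$

*Proof.* Suppose inductively that $\mathbb E\mu_r^2\le2\mu_0^2$ for $r\le t$. Iterating the hypothesis gives the first bound up to time $t$. Consequently

$$
\mathbb E(\mu_{t+1}-\mu_0)^2\le\frac1s\sum_{r\le t}\mathbb E\|v_r\|^2=O\Big(\frac{1+(t+1)D\mu_0^2}{s}\Big)=o(\mu_0^2),
$$

which closes the induction. ∎

### 4.2. Analysis of a Large Cluster

*Proof of Theorem 4.1(a).* Put $a_j=\operatorname{tr}(PA^2B^{2j})/s$ and $\kappa=s_\star/s$. Then $0\le a_j\le\rho^{2j}/f$ and $\sum_ja_j=\kappa$.

Fix $t$. By (10), $\mu_t=\mu_0+o_P(1)$. Also, for each fixed $\eta>0$, w.h.p. all of $v_0,\dots,v_t$ are $\eta$-full. Telescoping (9) gives

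$$
\|Pv_t\|^2=\|PB^tv_0\|^2+\sum_{r<t}\Big(2\langle PB^{t-r}v_r,\,B^{t-1-r}Az_r\rangle+\|PB^{t-1-r}Az_r\|^2\Big).
$$

The inner products are $o_P(1)$ by Lemma 2.2. The nonnegative variable $\|PB^jAz_r\|^2/\|v_r\|^2$ has mean at most $a_j$ and, by Lemma 4.3, is at least $a_j-o_P(1)$. It therefore equals $a_j+o_P(1)$. Induction on $t$ now gives $\|v_t\|^2=\mu_0^2R_t+o_P(1)$, where

$$
R_t=1+\frac{\|PB^tv_0\|^2}{\mu_0^2}+\sum_{j<t}a_jR_{t-1-j}.
$$

Thus $\cos^2\theta_t=1/R_t+o_P(1)$. It remains to show that $1/R_t\to(1-\kappa)_+$ uniformly in $m$.

Let $\kappa_J=\sum_{j<J}a_j\ge\kappa-C\rho^{2J}$. Induction on $l$ gives $R_t\ge\sum_{i=0}^l\kappa_J^i$ for $t\ge lJ$. Hence

$$
1/R_t\le(1-\kappa)_++C\rho^{2J}+1/(l+1),
$$

which proves the upper estimate.

For the lower estimate, fix $\varepsilon>0$. If $\kappa>1-\varepsilon$, then trivially $1/R_t\ge(1-\kappa)_+-\varepsilon$. Otherwise $w_t=(R_t-(1-\kappa)^{-1})_+$ satisfies

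$$
w_t\le C\rho^{2t}+\sum_{j<t}a_jw_{t-1-j}.
$$

This implies $w_t\le C/\varepsilon$ and, for $l\ge1$,

$$
\sup_{t\ge lJ}w_t\le C\rho^{2J}/\varepsilon+(1-\varepsilon)\sup_{t\ge(l-1)J}w_t .
$$

So $w_t\to0$ uniformly, as required. ∎

*Proof of Theorem 4.1(b).* Fix $\varepsilon'>0$, and call a time *aligned* if $\cos\theta_t\ge\varepsilon'$. We find a constant $N$ with the following property: for every fixed $L$, all large $m$, and every positive start, the expected number of aligned times $t<L$ is at most $N$. The Markov property then bounds the limiting average by $\varepsilon'+N/L$, which suffices.

Take $\eta$ from Lemma 4.4, and define the decreasing sets

$$
Z_t=\{i:\ (v_r)_i<m^{-0.55}\text{ for all }r\le t\}.
$$

By (10), w.h.p. $\beta^L\le\|v_t\|\le\log m$ and $\mu_t=\mu_0+o(1)$ throughout the window.

*Times with $|Z_t|\le\eta m$.* Let $t$ be the first such time. All later iterates in the window are then $\eta$-full. By Lemma 4.4, w.h.p.

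$$
\|v_{t+j}\|^2\ge(1+c_1)^j\|v_t\|^2/K,\qquad\mu_{t+j}\le2\|v_t\| .
$$

Hence the number of these times that are aligned is bounded independently of $L$. The exceptional event contributes $o(1)$ to the expectation.

*Times with $|Z_t|>\eta m$.* Let $t$ be such a time and suppose it is aligned. Let $w$ be the indicator of $Z_t$, normalized to unit length, so that $w^{\mathsf T}u\ge c_0\sqrt\eta$. Set $c_3=c_0\sqrt\eta\,\varepsilon'/3$, and choose $J\ge1$ with $\rho^J\le c_3$.

Given the past, $w^{\mathsf T}v_{t+J}$ has mean at least $2c_3\|v_t\|$ and variance $O(\|v_t\|^2/s)$. Together with (10), this shows that, with conditional probability at least $1/2$,

$$
w^{\mathsf T}v_{t+J}\ge c_3\|v_t\|,\qquad\|v_{t+J}\|^2\le4(1+1/f)^J\|v_t\|^2 .
$$

The entries in $Z_{t+J}$ contribute at most $m^{-0.05}=o(\|v_t\|)$ to the inner product. By Cauchy–Schwarz, the displayed event therefore implies $|Z_t\setminus Z_{t+J}|\ge c_4m$, with $c_4>0$ independent of $L$.

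Select such times greedily, at least $J$ steps apart. The event can occur at no more than $1/c_4$ selected times. So at most $2/c_4$ times are selected in expectation, and they account for at most $2J/c_4$ aligned times. ∎

*Proof of Theorem 4.1(c).* At rank one, (3) reads

$$
\omega\|v_t\|^2\le s^{-3/2}\|v_t\|_1\|v_t\|. \tag{13}
$$

Since $\|v_t\|_1\le\sqrt m\,\mu_t/c_0$, the last term of (12) is at most

$$
Cf^{-3/2}\mu_t\|v_t\|\le\tfrac12\|Pv_t\|^2+Cf^{-3}\mu_t^2 .
$$

Lemma 4.5 applies with $D=Cf^{-3}$. For large $m$, with probability at least $1/2$ we have both $\mu_t\ge\mu_0/2$ and $\|v_t\|\le Cf^{-3/2}$. ∎

### 4.3. Analysis of a Small Cluster

We take $\gamma\le1/10$. The matrices $A$, $B$, and $P$ are block diagonal with respect to $\mathcal K$. Thus (10) gives

$$
\mathbb E\|(v_t)_{\mathcal K}\|_1\le2n/\sqrt m,\qquad\mathbb E\|(v_t)_{\mathcal K^c}\|_1\le\sqrt m\,\rho^t. \tag{14}
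$$

*Proof of Theorem 4.2(a).* Since $\hat v_t^{\mathsf T}v_t=\|v_t\|^2$, we have $\|\hat v_t\|\ge\|v_t\|$. Nonnegativity gives $\|X\hat v_t\|\ge a\|\hat v_t\|$. Therefore, in every realization,

$$
\|v_{t+1}\|^2\ge\big(\beta^2+a^2/(d+\alpha)^2\big)\|v_t\|^2 .
$$

Let $N_t=s\|(v_t)_{\mathcal K}\|^2/\|v_t\|^2$ be the conditional expected number of draws in $\mathcal K$. If there is no such draw, then $(v_{t+1})_{\mathcal K}=\beta(v_t)_{\mathcal K}$, so $N_t$ shrinks by a fixed factor.

From a stopping time $T$, the probability of ever drawing from $\mathcal K$ again is thus $O(N_T)$. If this never happens, then $\cos^2\theta_t\le N_t/s\to0$. It suffices to find $T$ with $N_T=o(1)$ w.h.p.

If $s<\sqrt m$, take $T=0$, since $N_0\le4n/\sqrt m$. Otherwise let $T$ be the first time that $\|v_t\|\ge n^2$, and put

$$
t_1=\lceil\log(Kn^4)/\log(1+c_1)\rceil=O(\log n).
$$

For $t<\min(T,t_1)$, all but $o(m)$ entries of $v_t/\|v_t\|$ are at least $\beta^{t_1}n^{-2}m^{-0.55}$. For small $\gamma$, this exceeds $m^{-3/5}$. Lemma 4.4 therefore shows that $T\le t_1$ w.h.p.

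By (14) and a union bound, w.h.p. $\|(v_t)_{\mathcal K}\|_1\le n^{3/2}/\sqrt m$ for all $t\le t_1$. Hence $N_T\le s/(mn)=o(1)$. ∎

*Proof of Theorem 4.2(b).* Here $s_\star\omega\le1/(1+\varepsilon)$ and $s\mu_0^2\ge cn\to\infty$. By (12), Lemma 4.5 applies with $D=1$. In particular, $\mu_t/\mu_0=1+o_P(1)$ at $t=\lceil C\log m\rceil$.

For large $C$, (14) shows that the entries outside $\mathcal K$ are negligible compared with $\mu_0$. Inside $\mathcal K$, Lemma 2.2 gives

$$
\mathbb E\|(Pv_{r+1})_{\mathcal K}\|^2\le\rho^2\,\mathbb E\|(Pv_r)_{\mathcal K}\|^2+\frac ns\,\mathbb E\|v_r\|^2 .
$$

Since $n/s\to0$, Lemma 4.5 yields $\mathbb E\|(Pv_t)_{\mathcal K}\|^2=o(\mu_0^2)$. Thus $\|Pv_t\|/\mu_t=o_P(1)$. ∎

*Proof of Theorem 4.2(c).* Put $F=(m/s)^{3/2}$. Then $1\le F=o(\sqrt n)$, and $F\sqrt{n/m}\le m^{-2/5}$ for large $m$. By (10),

$$
\mathbb E\|v_t\|_1\le\sqrt m\,\rho^t+\sqrt n\,\mu_0. \tag{15}
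$$

For any $\chi>0$, (13) gives

$$
\mathbb E\big[\|Az_t\|\mid v_t\big]\le\Big(\frac F{\sqrt m}\|v_t\|_1\|v_t\|\Big)^{1/2}\le\chi\|v_t\|+\frac F{\chi\sqrt m}\|v_t\|_1 .
$$

Let $x_t=\mathbb E\|Pv_t\|$ and $\bar\rho=(1+\rho)/2$. For $\chi\le(1-\rho)/2$, it follows that

$$
x_{t+1}\le\bar\rho\,x_t+\frac F\chi\rho^t+\Big(\chi+\frac{m^{-2/5}}\chi\Big)\mu_0 .
$$

Consequently, with $C$ independent of $\chi$,

$$
x_t\le C\Big[\frac F\chi\bar\rho^{\,t}+\Big(\chi+\frac{m^{-2/5}}\chi\Big)\mu_0\Big]. \tag{16}
$$

*The cluster survives.* Taking $\chi=(1-\rho)/2$ gives $\mathbb E\|v_t\|\le CF(\bar\rho^{\,t}+\mu_0)$. By (13), (15), and Cauchy–Schwarz,

$$
\mathbb E|\mu_{t+1}-\mu_t|\le s^{-3/4}\big(\mathbb E\|v_t\|_1\,\mathbb E\|v_t\|\big)^{1/2}\le\frac{CF}{\sqrt m}(\bar\rho^{\,t}+\mu_0).
$$

Let $T=\lceil C'\log m\rceil$ for a large constant $C'$. Summing shows that $\mathbb E|\mu_T-\mu_0|=O(F/\sqrt m)=o(\mu_0)$.

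*The cluster becomes deterministic.* Taking $\chi=m^{-1/5}$ in (16) gives $x_T=O(m^{-1/5}\mu_0)$. Together with (14), this shows that w.h.p.

$$
\|Pv_T\|\le m^{-1/10}\mu_T,\qquad\sum_{t\ge T}\|(v_t)_{\mathcal K^c}\|\le m^{-1/10}\mu_T .
$$

On this event we claim that $(v_t)_{\mathcal K}=B^{t-T}(v_T)_{\mathcal K}$ for all $t\ge T$. If this holds at time $t$, then $\|v_t-\mu_Tu\|\le2m^{-1/10}\mu_T$. Since $u_i\ge c_0m^{-1/20}$ on $\mathcal K$, every row of $\mathcal K$ has leverage at least $c_0^2/(2n)\ge1/s$. All these rows are kept deterministically, which proves the claim at time $t+1$. It follows that $\sum_{t\ge T}\|v_t-\mu_Tu\|<\infty$.

*The scale converges.* We have

$$
\log\|h_{t+1}\|=\psi(\log\|h_t\|)+\log\frac{\|v_{t+1}\|}{\|v_t\|},\qquad\psi(x)=x+\log\frac{\lambda_1+\alpha}{e^{2x}+\alpha}.
$$

The perturbations are absolutely summable, $|\psi'|<1$, and $\psi$ fixes $\frac12\log\lambda_1$. Hence $\log\|h_t\|$ is bounded. On bounded intervals $\psi$ is a strict contraction, so $\|h_t\|\to\sqrt{\lambda_1}$. ∎

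### 4.4. Discussion of Theorems 4.1 and 4.2

For the normalized adjacency matrix of a $d$-regular graph whose nontrivial eigenvalues have magnitude at most $\lambda_0\le1/2$,

$$
s_\star=\big(1+O(\lambda_0)+o(1)\big)\frac{m}{d(1+2\alpha)}.
$$

For small $\alpha$, the transition thus occurs at about one sampled neighbor per vertex. With $d=25$ and $\alpha\le1$, the leading term is between one and four percent of $m$. For comparison, the sparse experiment in [2] has average degree about $25$ and uses $s\approx0.05m$, although its degree distribution and rank place it outside these two theorems.

For an instance of Theorem 4.2, take a $d$-regular expander on about $m^\gamma$ vertices. Add any disjoint graph with degrees between $1$ and $d-1$, and let $X$ be the adjacency matrix. Pure sampling needs $\Theta(m)$ rows per step to find the expander, whereas hybrid sampling needs only $m^{1-\gamma/3+o(1)}$. For $s<m/4$, the two samplers w.h.p. coincide at the first step, so the separation arises entirely through iteration.

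## 5. Conclusion

Accuracy of the individual solves does not make LvS-SymNMF stable. Pure sampling can concentrate the leverage scores by itself, at every rank and on every bounded-degree graph. At rank one, the onset of this effect is given exactly by $s_\star$. Hybrid sampling turns the same concentration into a reduction of noise, and can change the limit of the algorithm from a vector orthogonal to the optimum to the optimum itself.

The results are asymptotic and assume bounded degrees and exact NLS solves. For general $k$, the constant $f_0$ from our proof is very small, and collapse is proved over $c\log m$ steps. The sharp threshold and the statements for unbounded time are proved only for $k=1$. Determining the threshold at higher rank, and the least sample size at which hybrid sampling finds a small cluster, remain open.

## References

[1] D. Kuang, S. Yun, and H. Park, *SymNMF: nonnegative low-rank approximation of a similarity matrix for graph clustering*, J. Global Optim., 62 (2015).

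[2] K. Hayashi, S. G. Aksoy, G. Ballard, and H. Park, *Randomized algorithms for symmetric nonnegative matrix factorization*, arXiv:2402.08134.

[3] B. W. Larsen and T. G. Kolda, *Practical leverage-based sampling for low-rank tensor decomposition*, SIAM J. Matrix Anal. Appl., 43 (2022).

[4] B. W. Larsen and T. G. Kolda, *Revisiting approximate leverage score sketching for matrix least squares*, arXiv:2201.10638.

[5] P. Drineas, R. Kannan, and M. W. Mahoney, *Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication*, SIAM J. Comput., 36 (2006).

[6] A. Gittens, K. Aggour, and B. Yener, *Adaptive sketching for fast and convergent canonical polyadic decomposition*, Proc. ICML, 2020.

[7] L.-H. Lim and J. Weare, *Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra*, SIAM Rev., 59 (2017).

[8] J. Weare and R. J. Webber, *Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver*, arXiv:2309.17270.

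[9] N. Hajlasz, C. Musco, J. Weare, and R. J. Webber, *Dimension-independent eigenvalue approximation for sparse matrices*, arXiv:2610.14620.

[10] S. M. Greene, R. J. Webber, T. C. Berkelbach, and J. Weare, *Approximating matrix eigenvalues by subspace iteration with repeated random sparsification*, arXiv:2103.12109.

[11] A. Feuer and E. Weinstein, *Convergence analysis of LMS filters with uncorrelated Gaussian data*, IEEE Trans. Acoust. Speech Signal Process., 33 (1985).

[12] C. Wang, Y. C. Eldar, and Y. M. Lu, *Subspace estimation from incomplete observations: a high-dimensional analysis*, IEEE J. Sel. Top. Signal Process., 12 (2018).

[13] A. Lubotzky, R. Phillips, and P. Sarnak, *Ramanujan graphs*, Combinatorica, 8 (1988).
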